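# Estimation of sensitivity measures in nonlinear dynamical systems with rough conditional densities

Claude

*Autonomous unpublished manuscript*

**Summary**

Fan, Yao and Tong (1996) measured sensitivity to an initial value $x$ by the integrated squared $x$-derivative of a conditional density, and by its Fisher information. They proved asymptotic normality for an estimator of the first measure, in one dimension. We construct estimators which use a different bandwidth in $x$ at each resolution in the response. Let $x\in R^d$, let the response lie in $R^q$, and let the density have smoothness $\beta>1$ in $x$ and its $x$-derivative have smoothness $s$ in the response. For stationary data with $\rho$-mixing coefficients $O(1/\ell)$ and a locally regular design, we obtain a normal limit whenever

$$s>s_*=\frac{q(\beta-1)}{4\beta+2d}.$$

In their setting the variance is unchanged, and $s>1/7$ replaces two derivatives. The same threshold gives a normal limit for the Fisher information, for positive densities with exponential-type tails whose logarithm and score are locally Hölder of order $s\le1$. Below the threshold no estimator attains the usual rate uniformly. If the mixing coefficients are $O(\ell^{-3})$, we find the minimax rate there, exactly for the first measure and up to a factor $n^{o(1)}$ for the second.

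*Some key words:* Conditional density function; Fisher information; Locally polynomial regression; Minimax rate; Quadratic functional; Sensitivity to initial values.

## 1 Introduction

In a noisy dynamical system, a change in the initial value alters the whole conditional distribution of a later state. Yao and Tong (1994) and Fan, Yao and Tong (1996) described this effect through the conditional density $g(y|x)$ and its derivative $\dot g(y|x)$ in $x$, using

$$I_1=\int \dot g(y|x)^2\,dy,\qquad I_2=\int \dot g(y|x)^2/g(y|x)\,dy .$$

Theorem 2 of Fan, Yao and Tong (1996) states that a plug-in estimator of $I_1$ is asymptotically normal. It treats scalar variables and summable $\rho$-mixing coefficients, and uses three derivatives of $g$ in $x$ and two of $\dot g$ in $y$. Their two estimators of $I_2$ were given without sampling theory.

Optimal estimation of the conditional density itself has since been studied in detail; see Efromovich (2007), Bertin *et al.* (2016) and Cattaneo *et al.* (2024). Conditional $U$-statistics (Stute 1991, Derumigny 2019) handle functionals defined by a fixed kernel, which $I_1$ and $I_2$ are not. The closest results concern integral functionals of an unconditional density. There the usual rate holds above smoothness $q/4$ and fails below it (Bickel and Ritov 1988, Birgé and Massart 1995, Laurent 1996, Kerkyacharian and Picard 1996). Källberg and Seleznjev (2013) treat quadratic functionals under $m$-dependence, and Kennedy *et al.* (2024) find a related change of rate for a conditional treatment effect at a point. We know of no earlier minimax rate for $I_1$ or $I_2$, and of no limit law for an estimator of $I_2$.

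We have two aims. The first is to find how much smoothness in $y$ is needed for the normal limit of Fan, Yao and Tong. The threshold $s_*$ is strictly below $q/4$. The reason is that fine details in $y$ are small, so they tolerate more smoothing in $x$. The second aim is a parallel theory for $I_2$ which covers Gaussian noise. We take from the unconditional literature the quadratic correction of a pilot estimator, the cubic Haar correction of Kerkyacharian and Picard (1996), and the random-sign method for lower bounds.

Section 2 deals with $I_1$ and Section 3 with $I_2$. Optimal rates are given in Section 4. The proofs are in the appendix.

## 2 Estimation of the $L^2$ measure

### 2.1 Estimator

We observe $n$ terms of a strictly stationary process $\{(X_t,Y_t)\}$ in $R^d\times R^q$. Fix $x$ and a unit vector $a\in R^d$. Write $g=g(\cdot|x)$, and let $\dot g$ be the derivative in the direction $a$. Matrix versions of the measures are recovered by polarization. The norm and inner product of $L^2(R^q)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Fix $\beta>1$ and $s>0$, and put

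$$\alpha=\frac{2\beta+d}{\beta-1},\qquad \gamma=\frac qs,\qquad \epsilon_j=2^{-js},\qquad k_j=2^{jq}=\epsilon_j^{-\gamma}.$$

Thus $s>s_*$ means $\gamma<2\alpha$.

Let $W$ be a bounded probability density supported in the unit ball of $R^d$. Let $U(v)$ be the vector of monomials of degree less than $\beta$. Put $\tau_0=U(0)$, and let $\tau_1$ be the derivative of $U$ at $0$ in the direction $a$. For a block $B$ of consecutive indices and a bandwidth $\eta$, set $U_t=U\{(X_t-x)/\eta\}$, $W_t=\eta^{-d}W\{(X_t-x)/\eta\}$ and

$$\hat S=\frac1{|B|}\sum_{t\in B}W_tU_tU_t^T,\qquad M=\frac1{|B|}\sum_{t\in B}W_tU_t\,\delta_{Y_t},$$

where $\delta_y$ is a unit mass at $y$. The signed measures

$$\hat G_{B,\eta}=\tau_0^T\hat S^{-1}M,\qquad \hat H_{B,\eta}=\eta^{-1}\tau_1^T\hat S^{-1}M$$

estimate $g$ and $\dot g$. They are taken as zero if $\hat S$ is singular. Convolving them with a kernel in $y$ gives the estimators of Fan, Yao and Tong.

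Let $P_j$ be the orthogonal projection on functions which are polynomials of degree less than $s$ on each half-open dyadic cube of side $2^{-j}$. It acts on measures through its kernel, and gives a histogram when $s\le1$. Put $D_0=P_0$ and $D_j=P_j-P_{j-1}$.

Given an integer $m$, let $B$ and $B'$ consist of the first and the last $\lfloor(n-m)/2\rfloor$ indices. Our estimator is

$$\hat I_1=\sum_{j=0}^J\big\langle D_j\hat H_{B,h_j},\,D_j\hat H_{B',h_j}\big\rangle. \tag{2.1}$$

### 2.2 Selection of bandwidths

Let $J$ be the largest integer with $\epsilon_J^{\alpha+\gamma/2}\ge1/m$. At level $j$ the signal has size $\epsilon_j$, so a bandwidth $\eta$ contributes a bias $\epsilon_j\eta^{\beta-1}$. The product of the two noise terms has size $k_j^{1/2}/(m\eta^{d+2})$. These balance at

$$\eta_j=\{k_j^{1/2}/(m\epsilon_j)\}^{1/(\beta+d+1)}.$$

Choose a main bandwidth $h$ such that

$$N:=nh^{d+2}\to\infty,\qquad nh^{2\beta+d}=O(1). \tag{2.2}$$

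Set $h_j=h$ if $k_j^2\le N$, and $h_j=\max(h,\eta_j)$ otherwise. This rule uses $\beta$ and $s$; we do not study adaptation to them.

### 2.3 Sampling properties

Let $\rho(\ell)$ be the maximal correlation between square integrable functions of $\{(X_t,Y_t):t\le0\}$ and of $\{(X_t,Y_t):t\ge\ell\}$. Let $L\ge 1$ be a constant and $\mathcal N=\{z:|z-x|\le1/L\}$. We use the following conditions.

(C1) On $\mathcal N$, $X_t$ has a density $p$ with $1/L\le p\le L$, and $p$ is continuous at $x$.

(C2) $\rho(\ell)\le L/\ell$ for all $\ell\ge1$.

(C3) For each $\ell\ge1$, $\mathrm{pr}(|X_0-x|\le\eta,\ |X_\ell-x|\le\eta)=o(\eta^d)$ as $\eta\to0$.

(C4) For $z\in\mathcal N$, $g(y|z)\le L$ and $\|g(\cdot|z)-\pi(\cdot|z)\|\le L|z-x|^\beta$. Here $\pi(\cdot|z)$ is a polynomial in $z$ of degree less than $\beta$ with coefficients in $L^2$, whose derivative at $x$ in the direction $a$ is $\dot g$. Further, $\|\dot g\|\le L$ and $\|\dot g-P_j\dot g\|\le L\epsilon_j$ for all $j\ge0$.

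Since $\rho$ is nonincreasing, $\sum\rho(\ell)<\infty$ implies (C2) for some $L$. Condition (C3) holds, for example, when $X_t$ consists of lagged values of a series with bounded finite-dimensional densities. The last part of (C4) holds on balls of the Besov space $B^s_{2,\infty}$.

Put $S=\int UU^TW$, $W_*=\tau_1^TS^{-1}UW$ and $\nu_W=\int W_*^2$. Also put

$$\Delta(\cdot|z)=g(\cdot|z)-\pi(\cdot|z),\qquad \Gamma_h=h^{-1}\int W_*(v)\Delta(\cdot|x+hv)\,dv .$$

**Theorem 1.** *Suppose that (C1)–(C4) and (2.2) hold, $s>s_*$ and $m=\lfloor n/\log n\rfloor$. Then $N^{1/2}(\hat I_1-I_1-\vartheta_1)$ is asymptotically normal with mean 0 and variance $\sigma_1^2$, where*

$$\vartheta_1=2\int\dot g\,\Gamma_h=O(h^{\beta-1}),\qquad \sigma_1^2=\frac{4\nu_W}{p(x)}\Big\{\int\dot g^2g-\Big(\int\dot g\,g\Big)^2\Big\}.$$

A zero variance is read as convergence to zero in probability.

**Remark.** Let $d=q=1$ and $\beta=3$, and let $W$ be symmetric with moments $\mu_j$. Then $W_*(v)=vW(v)/\mu_2$, and $\sigma_1^2$ is the variance in Theorem 2 of Fan, Yao and Tong. If $g(\cdot|z)$ has a continuous third derivative in $L^2$, then

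$$\vartheta_1=h^2\frac{\mu_4}{3\mu_2}\int\dot g\,\frac{\partial^3g}{\partial x^3}\,dy+o(h^2).$$

This is their first bias term; their second, caused by smoothing in $y$, is absent. The requirement is $s>1/7$. For $\beta=3$ in general, $s_*=q/(d+6)$, so $s=1$ suffices in every dimension when $q\le d$.

## 3 Estimation of the Fisher information

### 3.1 Estimator

Here $s\le1$, and $\theta=\dot g/g$ is the score. For bounded functions $\tilde\theta$ and $\tilde w$, put $r=\tilde w(\dot g-\tilde\theta g)$ and $\chi=1-\tilde w^2g$. Then

$$I_2=\int(2\tilde\theta\dot g-\tilde\theta^2g)+\|r\|^2+\int g(\theta-\tilde\theta)^2\chi. \tag{3.1}$$

We estimate these terms in turn, with pilots $\tilde\theta$ and $\tilde w$ for $\theta$ and $g^{-1/2}$.

Let $A,A',B_1,B_2$ be the first, third, fifth and seventh blocks of $m$ indices, and let $B_3=\{8m+1,\dots,n\}$. Put

$$i'=\lceil(\log n)^{1/2}\rceil,\qquad i=\lceil(\log n)^{2/3}\rceil,\qquad \mathcal Y=[-2^{i'},2^{i'})^q.$$

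Form the coarse histogram $\bar g=P_i\hat G_{A,\eta}$ with $\eta=n^{-1/(4d+8)}$, and set $\mathcal D=\{y\in\mathcal Y:\bar g(y)\ge n^{-1/2}\}$.

The pilots are made coarser where the density is low. For $y\in\mathcal D$, let $j(y)$ be the largest $j$ with

$$\epsilon_j^{\alpha+\gamma}\ge1/[m\min\{\bar g(y),1\}].$$

Take $j=j(y)$ and $\eta=\epsilon_j^{1/(\beta-1)}$. For $B=A,A'$, let $g_B(y)$ be $P_j\hat G_{B,\eta}(y)$ truncated to $[\bar g(y)/2,\,2\bar g(y)]$. Let $\tilde\theta(y)$ be $P_j\hat H_{A,\eta}(y)/g_A(y)$ truncated to $[-2^i,2^i]$, and let $\tilde w=g_{A'}^{-1/2}$. Both pilots are zero off $\mathcal D$. They are constant on cubes of level $j_0$, the largest $j$ with $\epsilon_j^{\alpha+\gamma}\ge1/m$. Note that $j_0\le J$.

Write $\hat r_{B,\eta}=\tilde w(\hat H_{B,\eta}-\tilde\theta\hat G_{B,\eta})$. Whenever $I_2$ is being treated, read $D_{j_0}$ as $P_{j_0}$. Define $\hat I_2=\hat T_1+\hat T_2+\hat T_3$, where

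$$\hat T_1=2\int\tilde\theta\,d\hat H_{B_3,h}-\int\tilde\theta^2\,d\hat G_{B_3,h},\qquad 
\hat T_2=\sum_{j=j_0}^J\big\langle D_j\hat r_{B_1,h_j},\,D_j\hat r_{B_2,h_j}\big\rangle .$$

If $s>s_*$, take $\hat T_3=0$. Otherwise take

$$\hat T_3=\int_{\mathcal D'}(P\hat r_{B_1,\eta})(P\hat r_{B_2,\eta})(1-\tilde w^2P\hat G_{B_3,\eta}), \tag{3.2}$$

with $P=P_{\lceil3J/4\rceil}$, $\eta=\epsilon_J^{1/(\beta-1)}$ and $\mathcal D'=\{y\in\mathcal D:\bar g(y)\ge\epsilon_J^2\}$.

### 3.2 An asymptotic result

Write $L(y)=L(1+|y|)^L$. We replace (C4) by the following condition.

(C5) We have $s\le1$, and $0<g(y|z)\le L\exp(-|y|^{1/L})$ for $z\in\mathcal N$. The function $z\mapsto\log\{g(y|z)/g(y)\}$ has Hölder norm of order $\beta$ at most $L(y)$ on $\mathcal N$. For $|y-y'|\le1$,

$$|\log g(y)-\log g(y')|+|\theta(y)-\theta(y')|\le L(y)|y-y'|^s .$$

For an integer order, the Hölder condition means that the derivatives of the preceding order are Lipschitz. Under (C5), $\pi$ denotes the Taylor polynomial of $g(y|z)$ at $z=x$ of degree $\lceil\beta\rceil-1$.

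**Theorem 2.** *Suppose that (C1)–(C3), (C5) and (2.2) hold, $s>s_*$ and $m=\lfloor n/\log n\rfloor$. Then $N^{1/2}(\hat I_2-I_2-\vartheta_2)$ is asymptotically normal with mean 0 and variance $4\nu_WI_2/p(x)$, where $\vartheta_2=2\int\theta\,\Gamma_h=O(h^{\beta-1})$.*

**Remark.** The square root stabilizes the variance. If also $I_2>0$ and $nh^{2\beta+d}\to0$, then

$$\{Np(x)/\nu_W\}^{1/2}\big\{\max(\hat I_2,0)^{1/2}-I_2^{1/2}\big\}$$

is asymptotically standard normal, and $p(x)$ may be replaced by a consistent estimator. Theorem 2 needs $s_*<1$. This holds whenever $q\le4$, and also whenever $\beta\le3$ and $q\le d$.

### 3.3 Examples

*Example 1.* Let $Y_t=X_{t+1}=F(X_t)+\varepsilon_{t+1}$ in one dimension, with independent standard normal errors, where $F$ and its first three derivatives are bounded. This includes the cosine model of Fan, Yao and Tong. Doeblin's condition holds, so the stationary chain is geometrically $\rho$-mixing. Conditions (C1)–(C5) hold with $\beta=3$ and $s=1$, and both theorems apply.

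*Example 2.* Take the same model with double exponential errors. Then $\dot g$ has a jump when $F'(x)\neq0$, so the theorem of Fan, Yao and Tong is not available. Conditions (C1)–(C4) hold with $\beta=3/2$ and $s=1/2$. Since $s_*=1/16$, Theorem 1 applies.

## 4 Optimal rates

Fix $\beta,s,d,q$ and $L$. Let $\mathcal P_1$ be the class of processes satisfying (C1), (C2) and (C4), and let $\mathcal P_2$ be the class satisfying (C1), (C2) and (C5). When $s\le s_*$, we require in both classes that $\rho(\ell)\le L\ell^{-3}$. Put

$$r_n=n^{-1/\alpha}+n^{-4/(2\alpha+\gamma)}
=n^{-(\beta-1)/(2\beta+d)}+n^{-4s(\beta-1)/\{2s(2\beta+d)+q(\beta-1)\}} .$$

**Theorem 3.** *Take $m=\lfloor n/9\rfloor$ and $h=n^{-1/(2\beta+d)}$.*

*(i) Uniformly over $\mathcal P_1$, $\hat I_1-I_1=O_p(r_n)$.*

*(ii) Let $s\le1$. Uniformly over $\mathcal P_2$, $\hat I_2-I_2$ is $O_p(r_n)$ if $s>s_*$, and is $O_p[r_n\exp\{C(\log n)^{2/3}\}]$ for some constant $C$ if $s\le s_*$.*

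*(iii) Let $k=1$, or let $k=2$ and $s\le1$. If $L$ is large enough, there is $c>0$ such that, for all large $n$ and every estimator $T$,*

$$\sup_{\mathcal P_k}\mathrm{pr}(|T-I_k|\ge cr_n)\ge1/4 .$$

*This remains true when the supremum is restricted to independent observations.*

**Remark.** The second term of $r_n$ has larger order exactly when $s<s_*$. In this minimax sense the threshold in Theorems 1 and 2 cannot be lowered. For $d=q=1$ and $\beta=3$, the rate is $n^{-2/7}$ when $s\ge1/7$ and $n^{-4s/(7s+1)}$ when $s<1/7$. We make no claim about limit laws for $s\le s_*$.

## Appendix — Proofs

Positive constants $C$ and $c$ may change from line to line. They depend only on $\beta,s,d,q,L,W$ and the bound in (2.2). We take $n$ large throughout.

Parts (i) and (ii) of the following lemma use the dyadic argument of Ibragimov (1975); see Bradley (1983) for its use with kernel estimators.

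**Lemma.** *Assume (C2).*

*(i) If $\xi_t=\xi(X_t,Y_t)$, then $\mathrm{var}(\xi_1+\dots+\xi_k)\le Ck\,E\xi_1^2$.*

*(ii) Let $\xi_{n,t}=\xi_n(X_t,Y_t)$ be centred. Suppose that $\sup|\xi_n|\to0$, $nE\xi_{n,0}^2\to\sigma^2$, and $nE\xi_{n,0}\xi_{n,\ell}\to0$ for each $\ell\ge1$. Then $\sum_{t=1}^n\xi_{n,t}$ is asymptotically normal with mean 0 and variance $\sigma^2$.*

*(iii) Let $\Phi$ and $V$ be square integrable random elements of $L^2$, determined by the observations up to some time $t$ and from time $t+m$ on, respectively. If $E\langle f,V\rangle^2\le\sigma^2\|f\|^2$ for all $f\in L^2$, then*

$$(E|\langle\Phi,V\rangle|)^2\le4E\|\Phi\|^2\,\{\sigma^2+\rho(m)E\|V\|^2\}.$$

*Proof.* (i) Let $\varsigma_k$ be the standard deviation of the sum. Shifting the second half of a sum by $\ell=\lceil k^{1/3}\rceil$ gives

$$\varsigma_{2k}\le\{2+2\rho(\ell)\}^{1/2}\varsigma_k+2\ell\varsigma_1.$$

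Iteration gives $\varsigma_k\le Ck^{1/2}\varsigma_1$ for powers of 2. Binary expansion extends this to all $k$.

(ii) Let $T$ and $T'$ be adjacent sums, each of $k$ or $k+1$ terms. Delete the first $\ell=\lceil k^{1/2}\rceil$ terms of $T'$. Using (i) and $\mathrm{var}(e^{\mathrm iuT})\le u^2ET^2$, we get

$$|Ee^{\mathrm iu(T+T')}-Ee^{\mathrm iuT}Ee^{\mathrm iuT'}|=O\big[u^2(k/n)\{\rho(\ell)+(\ell/k)^{1/2}\}\big]=O(u^2k^{3/4}/n).$$

Halve $\{1,\dots,n\}$ repeatedly until the lengths lie in $[K,2K]$. There are at most $n/k$ pairs at scale $k$. Hence the characteristic function of the whole sum is within $O(u^2K^{-1/4})$ of the product of those of the pieces. For fixed $K$, that product tends to $e^{-u^2\sigma^2/2}$ by Lindeberg's theorem. Now let $K\to\infty$.

(iii) Put $u^2=E\|\Phi\|^2$ and $v^2=E\|V\|^2$, which we may assume positive. Consider the Hilbert–Schmidt operators

$$\mathsf A=\frac{\Phi\otimes\Phi}{\|\Phi\|+u},\qquad \mathsf B=\frac{V\otimes V}{\|V\|+v}.$$

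Their norms are at most $\|\Phi\|$ and $\|V\|$. Applying the definition of $\rho$ to each coordinate gives

$$E\langle\mathsf A,\mathsf B\rangle\le\langle E\mathsf A,E\mathsf B\rangle+\rho(m)uv\le\sigma^2u/v+\rho(m)uv .$$

By the Cauchy–Schwarz inequality,

$$(E|\langle\Phi,V\rangle|)^2\le E\langle\mathsf A,\mathsf B\rangle\,E\{(\|\Phi\|+u)(\|V\|+v)\}\le4uv\,E\langle\mathsf A,\mathsf B\rangle.\qquad\square$$

### Facts common to both measures

For $I_1$, let $w=1$ and let $\Lambda$ denote a constant. For $I_2$, let $g_*=P_ig$, and let $w=g_*^{-1/2}$ on $\mathcal Y$ and $w=0$ elsewhere. In this case $\Lambda$ denotes a factor $\exp\{C(\log n)^{2/3}\}$, which may change from line to line.

Under (C5), the chain rule gives

$$|\Delta(y|z)|\le C(1+|y|)^C|z-x|^\beta\sup_{|z'-x|\le|z-x|}g(y|z'). \tag{A.1}$$

Also $g(y|z)/g_*(y)\to1$ uniformly for $y\in\mathcal Y$ and $|z-x|\le n^{-c}$, because $2^{Ci'}\epsilon_i\to0$. Thus for both measures, when $|z-x|\le n^{-c}$,

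$$w^2g(\cdot|z)\le C,\quad \int w^2g(\cdot|z)\le\Lambda,\quad \|w\pi(\cdot|z)\|\le C,\quad \|w\Delta(\cdot|z)\|\le C|z-x|^\beta. \tag{A.2}$$

We establish four facts.

**(a) Bias and noise.** The estimators draw on a nonrandom list of $O(\log n)$ pairs $(B,\eta)$. Each has $|B|\ge m$, $\eta\le n^{-c}$ and $m\eta^d\ge n^c$. We have $E\hat S\ge S/L$, and by Lemma (i) the entries of $\hat S$ have variance at most $C/(m\eta^d)$. So the event $\Omega$ that all the matrices $\hat S^{-1}$ have norm at most $C$ has probability tending to one, uniformly.

Put

$$\zeta_t=\eta^{-1}W_tU_t\{\delta_{Y_t}-\pi(\cdot|X_t)\},\qquad R=E\zeta_0=\eta^{-1}E\{W_0U_0\Delta(\cdot|X_0)\},\qquad Z=\frac1{|B|}\sum_{t\in B}(\zeta_t-R).$$

Least squares reproduces polynomials, so on $\Omega$

$$\hat H-\dot g=\tau_1^T\hat S^{-1}(R+Z),\qquad \hat G-g=\eta\,\tau_0^T\hat S^{-1}(R+Z). \tag{A.3}$$

Use (A.2), Lemma (i) and $\|P_j\delta_y\|^2\le Ck_j$. For each coordinate of $R$ and $Z$ and each nonrandom $f$, we obtain

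$$\|wR\|\le C\eta^{\beta-1},\qquad E\Big(\int fw\,dZ\Big)^2\le\frac{C\|f\|^2}{|B|\eta^{d+2}},\qquad E\|P_j(wZ)\|^2\le\frac{\Lambda k_j}{|B|\eta^{d+2}}. \tag{A.4}$$

The last bound follows by applying Lemma (i) to each element of an orthonormal basis. In products of the errors (A.3), we always bound the entries of $\hat S^{-1}$ on $\Omega$ before taking expectations.

**(b) Products.** We have $k_J\le m^{2\gamma/(2\alpha+\gamma)}$, so $\rho(m)k_J\le L$ in all three theorems. Let $V$ be a coordinate of $P_j(wZ)$ or $D_j(wZ)$, with $j\le J$. Let $\Phi$ be nonrandom, or determined by observations at least $m$ steps before $B$. Lemma (iii) and (A.4) give

$$E|\langle\Phi,V\rangle|\le\Lambda(|B|\eta^{d+2})^{-1/2}(E\|\Phi\|^2)^{1/2}. \tag{A.5}$$

**(c) Sums over levels.** Put $b_j=h_j^{\beta-1}$, $v_j=1/(nh_j^{d+2})$ and

$$\Theta_j=\epsilon_j(b_j+v_j^{1/2}),\qquad \Xi_j=b_j^2+b_jv_j^{1/2}+k_j^{1/2}v_j .$$

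The definition of $\eta_j$ gives

$$\omega_j:=\epsilon_j\eta_j^{\beta-1}=\frac{k_j^{1/2}}{m\eta_j^{d+2}}=\big(\epsilon_j^{\alpha-2-\gamma/2}/m\big)^{1/(\alpha-1)}.$$

For $j\le J$ we have $\eta_j^{\beta-1}\le\epsilon_J\le\epsilon_j$. Also $v_j\le1/N$, and (2.2) gives $h^{\beta-1}\le Cn^{-1/\alpha}\le CN^{-1/2}$. Therefore

$$\Theta_j\le C\epsilon_jN^{-1/2}+\omega_j,\qquad \Xi_j\le n^{-c}N^{-1/2}+2\omega_j+1(k_j^2\le N)\,k_j^{1/2}/N. \tag{A.6}$$

The sequence $\omega_j$ is geometric, with $\omega_0=m^{-1/(\alpha-1)}$ and $\omega_J\le\epsilon_J^2$. Hence

$$\mathcal E_n:=\epsilon_J^2+\sum_{j\le J}\omega_j\le Cm^{-4/(2\alpha+\gamma)}+(J+1)m^{-1/(\alpha-1)}. \tag{A.7}$$

In particular, $\mathcal E_n\le n^{-c}N^{-1/2}$ if $s>s_*$, and $\mathcal E_n\le Cr_n$ in the setting of Theorem 3.

**(d) The linear term.** Let $j_1$ be the largest $j\le J$ with $k_j^2\le N$; then $j_1\to\infty$. For $I_1$, take $f=\dot g$ and $f_n=P_{j_1}\dot g$. For $I_2$, take $f=\theta$ and $f_n=\theta_n:=1_{\mathcal Y}P_{j_0}\theta$. Let $|B|\asymp n$ and assume (C3). We claim that

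$$(|B|h^{d+2})^{1/2}\Big\{\int f_n\,d(\hat H_{B,h}-\dot g)-\int f\,\Gamma_h\Big\}$$

is asymptotically normal with mean 0 and variance $\nu_W\,\mathrm{var}\{f(Y)|X=x\}/p(x)$.

The norm $\|f_n/w\|$, taken over the support of $w$, is bounded. So (A.4) gives $\int f_n\,d(R+Z)=O_p(N^{-1/2})$. We may therefore replace $\hat S$ in (A.3) by its limit $p(x)S$. By continuity of $p$, together with (A.1) and (A.2), the part due to $R$ is then $\int f\,\Gamma_h+o(h^{\beta-1})$.

In the part due to $Z$, (A.4) lets us replace $f_n$ by a fixed bounded function $f'$ of compact support, at an arbitrarily small cost in mean square. It suffices to take $f'$ close to $\dot g$ in $L^2$, or close to $\theta$ in $L^2(g)$. The limiting variance is continuous under this approximation. The summands are now the centred versions of

$$\frac{1}{p(x)(|B|h^d)^{1/2}}\,W_*\Big(\frac{X_t-x}{h}\Big)\Big\{f'(Y_t)-\int f'\pi(\cdot|X_t)\Big\}.$$

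These variables are uniformly $o(1)$, and $|B|$ times their squared mean is $O(h^d)$. Further, $|B|$ times their second moment tends to $\nu_W\,\mathrm{var}\{f'(Y)|X=x\}/p(x)$. By (C3), $|B|$ times each lagged product moment tends to zero. Lemma (ii) proves the claim.

### Proof of Theorem 1

The $j$th term of (2.1), less $\|D_j\dot g\|^2$, consists of two terms linear in the errors $D_j(\hat H-\dot g)$ and one inner product of errors. We have $\|D_j\dot g\|\le C\epsilon_j$, and both blocks have length at least $n/3$. By (A.3)–(A.5), on $\Omega$ the linear terms are bounded by a variable with mean at most $C\Theta_j$. The inner product is bounded by one with mean at most $C\Xi_j$. The levels above $J$ contribute at most $L^2\epsilon_J^2$ to $I_1$.

Retain the linear terms with $j\le j_1$, all of which use the bandwidth $h$. By (A.6),

$$\hat I_1-I_1=\int P_{j_1}\dot g\;d(\hat H_{B,h}+\hat H_{B',h}-2\dot g)+O_p\big\{(\epsilon_{j_1}+n^{-c})N^{-1/2}+N^{-3/4}+\mathcal E_n\big\}. \tag{A.8}$$

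When $s>s_*$ the remainder is $o_p(N^{-1/2})$. Fact (d) applies to each block, and $|B|=|B'|\sim n/2$. The two limits are independent, since the joint characteristic function factorizes up to an error $\rho(m)$. Adding them proves the theorem. $\square$

### Proof of Theorem 2

Steps 1–3 hold for every $s\le1$, and also in the setting of Theorem 3.

*Step 1: the pilots.* Let $y\in\mathcal Y$ and $j\ge i$. By (C5), (A.1) and (A.3), on $\Omega$,

$$|P_j\hat G-g|+|P_j\hat H-\dot g|\le2^{Ci'}g_*(\epsilon_j+\eta^{\beta-1})+C|P_jZ|. \tag{A.9}$$

Taking $f$ in (A.4) to be $k_j/w$ on the cube containing $y$, and zero elsewhere, gives

$$E|P_jZ(y)|^2\le Cg_*(y)k_j/(m\eta^{d+2}). \tag{A.10}$$

For $\bar g$, the right side of (A.10) is at most $\Lambda g_*n^{-3/4}$. Apply Chebyshev's inequality on each of the at most $\Lambda$ cubes of level $i$. With probability tending to one,

$$|\bar g-g_*|\le(g_*+n^{-1/2})/10\quad\text{on }\mathcal Y.$$

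On this event $2/3\le\bar g/g\le3/2$ on $\mathcal D$, and $g\le2n^{-1/2}$ on $\mathcal Y\setminus\mathcal D$. With the tail bound in (C5), this gives

$$\int_{\mathcal D^c}g\theta^2\le\Lambda n^{-1/2}. \tag{A.11}$$

Put $\epsilon(y)=\{mg_*(y)\}^{-1/(\alpha+\gamma)}$. On the same event, $j(y)$ lies in a nonrandom set $\mathcal J(y)$ of boundedly many levels. This set depends only on $g_*(y)$, and its members satisfy $i\le j\le j_0$ and $\epsilon_j\asymp\epsilon(y)$. For $B=A,A'$ define

$$e_B(y)=\min\Big\{1,\ \epsilon(y)+\sum_{j\in\mathcal J(y)}|P_jZ(y)|/g_*(y)\Big\}$$

on $\{y\in\mathcal Y:g_*\ge n^{-1/2}/2\}$, and $e_B=0$ elsewhere. In the $j$th term, $Z$ is formed from $B$ with bandwidth $\epsilon_j^{1/(\beta-1)}$.

The function $e_B$ depends only on the block $B$ and is constant on cubes of level $j_0$. For these bandwidths $\eta^{d+2}=\epsilon_j^{\alpha-2}$, so (A.10) gives $Ee_B(y)^2\le C\epsilon(y)^2$. The truncation intervals contain $g$ and $\theta$. Hence (A.9) gives

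$$|\tilde\theta-\theta|\le\Lambda e_A,\qquad |\chi|\le\Lambda e_{A'}\qquad\text{on }\mathcal D. \tag{A.12}$$

Since $0\le e_B\le1$, mixing gives $E(e_A^2e_{A'}^l)\le C\epsilon(y)^{2+l}+\rho(m)$ for $l=1,2$. Also $\int_{\mathcal Y}g_*\epsilon(y)^l\,dy\le\Lambda\epsilon_{j_0}^l$ whenever $l\le\alpha+\gamma$, and $\alpha+\gamma>3$. By Markov's inequality, with probability tending to one,

$$\int g_*(e_A^2+e_{A'}^2)\le\Lambda\epsilon_{j_0}^2,\qquad \int g_*e_A^2e_{A'}^l\le\Lambda(\epsilon_{j_0}^{2+l}+1/m). \tag{A.13}$$

Here $l=1$, and also $l=2$ when $\gamma\ge2\alpha$.

Let $\Omega_0$ be the event on which the bounds of this step hold, including the bounds on $\hat S^{-1}$ for $A$ and $A'$. It is determined by those two blocks. Below, every quantity built from the pilots is multiplied by $1_{\Omega_0}$ before expectations are taken.

*Step 2: the quadratic term.* By (A.12) and (A.13), $\|r\|\le\Lambda\epsilon_{j_0}$. For $j\ge j_0$, the operator $D_j$ commutes with multiplication by $w$, $\tilde w$ and $\tilde\theta$. For $j>j_0$, (C5) therefore gives

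$$|D_jr|=\tilde w|D_j\dot g-\tilde\theta D_jg|\le\Lambda g_*^{1/2}\epsilon_j.$$

Thus $\|D_jr\|\le\Lambda\epsilon_j$ for all $j\ge j_0$.

By (A.3), $D_j(\hat r-r)$ is a combination, with coefficients bounded on $\Omega$, of coordinates of $\lambda D_j(wR)$ and $\lambda D_j(wZ)$. Here $\lambda$ is $\tilde w/w$ or $\tilde\theta\tilde w/w$, so $|\lambda|\le\Lambda$.

Expand the $j$th term of $\hat T_2$. In each product containing noise, apply (A.5), with $V$ the noise from the latest block present and all other factors placed in $\Phi$. Since $n/m\le\Lambda$, the error at level $j$ is bounded on $\Omega\cap\Omega_0$ by a variable with mean at most $\Lambda(\Theta_j+\Xi_j)$.

Now $\epsilon_{j_0}\le n^{-c}$ and $k_{j_0}\ge n^c$. Moreover, $k_j^{1/2}/N\le k_j^{-1/2}N^{-1/2}$ when $k_j^2\le N$. Summing (A.6) and adding the levels above $J$ gives

$$\hat T_2-\|r\|^2=O_p(n^{-c}N^{-1/2}+\Lambda\mathcal E_n). \tag{A.14}$$

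*Step 3: the linear term.* The functions $(\tilde\theta-\theta_n)/w$ and $\tilde\theta^2/w$, set to zero off $\mathcal Y$, lie in the range of $P_{j_0}$. By (A.11)–(A.13), the first has norm at most $n^{-c}$. The second has norm at most $\Lambda$, and $\hat G-g$ carries the extra factor $h\le n^{-c}$ in (A.3). Hence (A.4) and (A.5) give

$$\hat T_1-\int(2\tilde\theta\dot g-\tilde\theta^2g)=2\int\theta_n\,d(\hat H_{B_3,h}-\dot g)+O_p(n^{-c}N^{-1/2}). \tag{A.15}$$

*Step 4: conclusion.* By (A.11)–(A.13), the last term of (3.1) is at most $\Lambda(\epsilon_{j_0}^3+n^{-1/2})$ in modulus. If $\gamma<2\alpha$, then $3/(\alpha+\gamma)>1/\alpha$. Also $1/2>1/\alpha$. So this term is at most $n^{-c}N^{-1/2}$, and

$$\hat I_2-I_2=2\int\theta_n\,d(\hat H_{B_3,h}-\dot g)+O_p(n^{-c}N^{-1/2}). \tag{A.16}$$

Apply (d), with $|B_3|\sim n$. Condition (C5) permits differentiation under the integral sign, so $\int\theta g=0$ and $\mathrm{var}\{\theta(Y)|X=x\}=I_2$. $\square$

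### Proof of Theorem 3

*Parts (i) and (ii).* The expansions (A.8) and (A.14)–(A.16) do not use (C3), and their remainders are uniform over the classes. Their leading terms are uniformly $O_p(N^{-1/2})$ by (A.4), and now $N^{-1/2}=n^{-1/\alpha}$. With (A.7), this proves (i), and also (ii) for $s>s_*$.

Let $s\le s_*$, so that $\gamma\ge2\alpha>4$. It remains to show that $\hat T_3$ estimates the last term of (3.1) with error $O_p(\Lambda\epsilon_J^2)$. Write $\epsilon=\epsilon_J$ and $k=k_{\lceil3J/4\rceil}$. With $\eta$ as in (3.2), put $v=1/(m\eta^{d+2})$. The definitions give

$$k\le C\epsilon^{-3\gamma/4},\qquad v\le\epsilon^{2+\gamma/2},\qquad \epsilon_{j_0}^2\le C\epsilon,\qquad j_0\le3J/4,\qquad n^{-1/2}\le\epsilon^2. \tag{A.17}$$

On $\Omega_0$, we have $g_*\ge\epsilon^2/2$ on $\mathcal D'$ and $g\le2\epsilon^2$ on $\mathcal D\setminus\mathcal D'$. The complement of $\mathcal D'$ therefore contributes at most $\Lambda\epsilon^2$. On $\mathcal D'$,

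$$g(\theta-\tilde\theta)^2\chi=r^2\chi+g(\theta-\tilde\theta)^2\chi^2.$$

By (A.12) and (A.13), the second term has integral at most $\Lambda\epsilon^2$.

Next put $r'=r-Pr$ and $\chi'=\chi-P\chi$. By (C5), $|r'|\le\Lambda g_*^{1/2}\epsilon^{3/4}$ and $|\chi'|\le\Lambda\epsilon^{3/4}$ on $\mathcal D'$. Orthogonality on each cube gives

$$\Big|\int_{\mathcal D'}\{r^2\chi-(Pr)^2P\chi\}\Big|=\Big|\int_{\mathcal D'}\{2(Pr)r'\chi'+r'^2\chi\}\Big|\le\Lambda\epsilon^{3/2}\int g_*(e_A+e_{A'})\le\Lambda\epsilon^2 .$$

Finally, write $\hat T_3$ as the integral over $\mathcal D'$ of $g_*$ times the three factors $wP\hat r_{B_1,\eta}$, $wP\hat r_{B_2,\eta}$ and $1-\tilde w^2P\hat G_{B_3,\eta}$. By (A.3), each factor is a sum of three kinds of term.

- The signal is $wPr$ or $P\chi$, and is bounded by $\Lambda(e_A+e_{A'})$.
- The bias terms are bounded by $\Lambda\epsilon$, by (A.1).
- The noise terms are coordinates $F$ of $PZ/g_*$.

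Bias and noise terms carry multipliers determined by the pilots and bounded by $\Lambda$, together with coefficients bounded on $\Omega$.

The product of the three signals gives $\int_{\mathcal D'}(Pr)^2P\chi$. By (A.13), every other product without noise contributes at most $\Lambda\epsilon(\epsilon_{j_0}^2+\epsilon^2)\le\Lambda\epsilon^2$.

A product containing noise has the form $\langle\Phi,V\rangle$. Here $V$ is a coordinate of $P(wZ)$ from the latest block contributing noise, and $\Phi$ is $1_{\mathcal D'}g_*^{1/2}$ times the remaining terms. By (A.5), it suffices to show that $vE\|\Phi\|^2\le\Lambda\epsilon^4$.

If $\Phi$ contains no noise, then $E\|\Phi\|^2\le\Lambda$ and $v\le\epsilon^4$. If it contains one noise term, (A.10) gives $E\|\Phi\|^2\le\Lambda kv$, and $kv^2\le C\epsilon^4$.

Suppose that it contains two, $F_1$ and $F_2$. We have $EF_l^2\le Ckv/g_*$ and $|F_l|\le\Lambda k/(\eta^{d+1}g_*)$. Bound $EF_l^4$ by $\sup F_l^2\cdot EF_l^2$. Mixing then gives

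$$E(F_1^2F_2^2)\le\Lambda(kv/g_*)^2\{1+\rho(m)\,mk/(\eta^dg_*)\}.$$

Where $g_*\ge\epsilon^2/2$, we have $k/(\eta^dg_*)\le C\epsilon^{-\alpha-3\gamma/4}\le Cm^{3/2}$. Since $\rho(m)\le Lm^{-3}$, the expression in braces is bounded. Thus $vE\|\Phi\|^2\le\Lambda k^2v^3\epsilon^{-2}\le\Lambda\epsilon^4$, by (A.17). This proves (ii).

*Part (iii).* Take independent observations, with $X$ uniform on $x+[-1,1]^d$. Let

$$g_0(y)=c_0\exp\{-\mathrm{dist}(y,[0,1]^q)\}$$

be a probability density. Choose a smooth $\varphi$ supported in the unit ball of $R^d$, with $\varphi(0)=0$ and derivative 1 at 0 in the direction $a$. Choose a smooth $\psi\ne0$ supported in $(0,1)^q$, with $\int\psi=0$. Put $\varphi_\eta(z)=\eta^\beta\varphi\{(z-x)/\eta\}$. Its Hölder norm of order $\beta$ is bounded for $\eta\le1$. Let $\kappa>0$ be a small constant.

First take $\eta=n^{-1/(2\beta+d)}$, and for $t=0,1$ let

$$g(y|z)=g_0(y)[1+\kappa\psi(y)\{\varphi(z-x)+t\varphi_\eta(z)\}].$$

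Both models satisfy (C4), and (C5) if $s\le1$, when $L$ is large. Each of $I_1$ and $I_2$ is a positive constant times $(1+t\eta^{\beta-1})^2$. The two values are therefore separated by a constant multiple of $n^{-1/\alpha}$. The chi-squared divergence for one observation is at most $C\kappa^2/n$.

Next choose $j$ with $\epsilon_j^{\alpha+\gamma/2}\asymp1/n$, and put $\eta=\epsilon_j^{1/(\beta-1)}$. Let $\psi_1,\dots,\psi_{k_j}$ be the translates of $\psi(2^j\cdot)$ to the dyadic subcubes of $[0,1]^q$. Compare $g(y|z)=g_0(y)$ with the mixture, over independent uniform signs $\xi_l$, of the samples drawn from

$$g_\xi(y|z)=g_0(y)\Big\{1+\kappa\varphi_\eta(z)\sum_l\xi_l\psi_l(y)\Big\}.$$

Here $g_\xi(\cdot|x)=g_0$ and $\dot g_\xi=\kappa c_0\epsilon_j\sum_l\xi_l\psi_l$. The latter has compact support and bounded Hölder norm of order $s$, so these models also belong to the classes. Both measures vanish under $g_0$. Under every $g_\xi$, each equals a fixed positive multiple of $\epsilon_j^2\asymp n^{-4/(2\alpha+\gamma)}$.

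Under $g_0$, the second moment of the likelihood ratio of the mixture is

$$E_{\xi,\xi'}\Big(1+\lambda\sum_l\xi_l\xi'_l\Big)^n\le\exp(n^2\lambda^2k_j/2)\le\exp(C\kappa^4),$$

where $\lambda=C\kappa^2\eta^{2\beta+d}/k_j=C\kappa^2\epsilon_j^{\alpha}/k_j$.

For small $\kappa$, the total variation distance between the two sample laws is at most $1/2$ in each comparison. Any test then has an error probability of at least $1/4$ under one hypothesis. So does the test which picks the value of $I_k$ nearer to $T$. Using the comparison with the larger separation proves (iii). $\square$
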